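# How Stable Is the Big Data Newsvendor? Sharp Rates for the Effect of One Observation

Claude

*Autonomous unpublished manuscript*

We determine how much one additional observation can change the cost of a feature-based newsvendor decision. Rudin and Vahn (2015) state that their linear program (LP) and their Kernel Optimization (KO) method are uniformly stable at rate $1/n$. Both statements fail, and we show that they still fail after averaging over the training data and the new period. We then find the worst-case rates of this average.

For the LP with $5\le p\le n$ features, unit costs $b,h$, and decision rules restricted to the demand range $[0,\bar D]$, the rate for large $n$ is $\bar D[\sqrt{bhp/n}+(b\vee h)p/n]$, up to absolute constants. The lower bound holds however ties are broken. For KO with a Gaussian kernel, fixed $b/h$ and large $n$, the rate is $(b+h)\bar D\min\{1,(nr^{1/4})^{-1/2}\}$, where $r$ is the smallest possible ratio of two kernel weights. Here the upper bound holds in every dimension and is attained when $p\ge n$. We also show that the average instability of any symmetric empirical risk minimizer is at most the sum of two consecutive expected generalization gaps.

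*Key words:* newsvendor, algorithmic stability, lower bounds, quantile regression, kernel methods

## 1. Introduction

A firm that learns its order quantities from data refits its model whenever a new observation arrives. It would like one day of data not to overturn its decisions. In this paper, we ask how well this requirement is met by the feature-based algorithms of Rudin and Vahn (2015), later published as Ban and Rudin (2019). We refer to the 2015 manuscript as RV and follow its numbering.

The out-of-sample guarantees in RV rest on *uniform stability* [Bousquet and Elisseeff (2002)]. Their Propositions 2 and 4 state that deleting any observation changes the cost in any period by at most

$$
\frac{\bar D(b\vee h)^2}{b\wedge h}\,\frac pn
\qquad\text{and}\qquad
\frac{\bar D(b\vee h)^2}{b\wedge h}\,\frac{1}{1+(n-1)r}
\tag{1}
$$

for the LP and for KO, respectively. The sample median already violates both bounds (Sec. 2.2). One may hope that the offending samples are rare, so that (1) survives on average. The averaged notion is called *hypothesis stability*. It goes back to Rogers and Wagner (1978) and Devroye and Wagner (1979), and it is the subject of this paper.

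Much of the literature asks what stability implies. For uniform stability, see Feldman and Vondrák (2019), Bousquet et al. (2020) and Dewasurendra (2026). Kearns and Ron (1999) introduced a weaker notion in order to cover empirical risk minimization. Mukherjee et al. (2006) and Shalev-Shwartz et al. (2010) related the consistency of empirical risk minimization to the change in loss *at the deleted observation*. Hypothesis stability concerns the change at an independent observation.

For the newsvendor, Besbes and Mouchtaki (2023) and Besbes et al. (2023) characterized the worst-case regret of empirical and weighted empirical policies. Regret does not determine stability, since very different decisions can have the same expected cost.

The closest work is that of Caponnetto and Rakhlin (2006), who showed that near-minimizers of the empirical risk over a Donsker class approach one another in $L_2$, with rates under entropy conditions. We obtain finite-sample bounds, with matching examples that identify the roles of the dimension, the costs and the bandwidth.

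### Summary of Contributions

In Sec. 3.1, we bound the hypothesis stability of any symmetric empirical risk minimizer by its expected generalization gaps. No convexity is needed.

In Sec. 3.2, we find the worst-case stability of the LP over rules with values in $[0,\bar D]$, the class assumed in Sec. 4 of RV. The main step is a lower bound. We construct a distribution under which three coefficients of the LP compute a bit that one new observation reverses with constant probability. This bit controls many orders at once.

In Sec. 3.3, we find the worst-case stability of KO. It tends to zero, uniformly over dimensions, exactly when $nr^{1/4}\to\infty$. The requirement $nr\to\infty$ suggested by (1) can therefore be weakened to its fourth root, and no further.

## 2. Ordering with Feature Data

### 2.1. The Algorithms

The observations $z_i=(\mathbf x_i,d_i)$ are iid on $\mathcal X\times[0,\bar D]$, where $\mathcal X\subset\mathbb R^p$ and $\|\mathbf x\|_2\le X_{\max}$ on $\mathcal X$. With unit backordering and holding costs $b,h>0$, the cost of an order $q$ is

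$$C(q;d)=b(d-q)^++h(q-d)^+ .$$

For the LP, the first feature equals one, and the decision rule solves

$$
\min_{q\in\mathcal Q}\ \sum_{i=1}^n C(q(\mathbf x_i);d_i),
\qquad
\mathcal Q=\{q\text{ linear}:\ 0\le q\le\bar D\text{ on }\mathcal X\}.
\tag{LP}
$$

The analysis of RV assumes this range restriction, although their program (NV-ML1) does not impose it. We call the program over all linear rules the *unrestricted LP*.

For KO, let $K(\mathbf x,\mathbf y)=\exp(-\|\mathbf x-\mathbf y\|_2^2/2w^2)$, with bandwidth $w$. The order at $\mathbf x$ is the smallest solution of

$$
\min_{q\ge0}\ \sum_{i=1}^nK(\mathbf x,\mathbf x_i)\,C(q;d_i).
\tag{KO}
$$

The parameter in (1) is $r=\exp(-2X_{\max}^2/w^2)$.

### 2.2. Stability

Let $q_n$ be the rule fitted to $z_1,\dots,z_n$. Unless stated otherwise, it is a measurable function of the sample that does not depend on the order of the observations.

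**Definition 1 (Hypothesis stability).** For an independent observation $(\mathbf x,d)$, let

$$\beta_n=\mathbb E\,\big|C(q_{n+1}(\mathbf x);d)-C(q_n(\mathbf x);d)\big| .$$

Uniform stability replaces the expectation by a supremum, so lower bounds on $\beta_n$ also apply to it. Two elementary examples explain why we average and why we restrict the range.

First, take a constant feature, $b=h$, and a sample in which half the demands are $0$ and half are $\bar D$. One more observation makes the order either $0$ or $\bar D$. One of these two additions moves the order by at least $\bar D/2$, however large $n$ is. This familiar instability of the median contradicts both parts of (1). The proofs in RV take the slope of the empirical cost in the direction of the move to be at least $b\wedge h$, whereas here it is $b/(n+1)$.

Second, the unrestricted LP has $\sup\beta_n=\infty$ for $p=2$ and every $n\ge2$. Let $\mathbf x=(1,s)$, with $(s,d)$ uniform on $\{(0,0),(\delta,\bar D),(1,0)\}$. If the sample contains exactly the first two types, the order at $s=1$ is $\bar D/\delta$. Once the third type is added, comparison with the zero rule shows that this order is at most $(n+1)b\bar D/h$. Now let $\delta\to0$.

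## 3. Sharp Bounds on Stability

All proofs are in Appendix A.

### 3.1. Empirical Risk Minimization

Consider any loss $\ell(q,z)$ and any class of rules over which the empirical minimum is attained. Define

$$
R_n=\mathbb E\,\ell(q_n,z),\qquad
\hat R_n=\mathbb E\,\frac1n\sum_{i=1}^n\ell(q_n,z_i),\qquad
\Gamma_n=R_n-\hat R_n,
$$

where $z$ is independent of the sample. Define $\beta_n$ as above, with $\ell$ in place of $C$.

**THEOREM 1 (Generalization implies hypothesis stability).** *Every symmetric empirical risk minimizer with integrable in-sample and out-of-sample losses satisfies*

$$\beta_n\le\Gamma_n+\Gamma_{n+1}.$$

Stability is normally used to prove generalization, and Theorem 1 is a converse. For instance, a class of $[0,1]$-valued losses with pseudo-dimension $v\ge1$ has $\Gamma_n=O(\sqrt{v/n})$ [van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1]. It follows that $\beta_n=O(\sqrt{v/n})$, even if the class contains many distant rules with the same true risk.

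### 3.2. The Linear Program

**THEOREM 2 (Upper bound for (LP)).** *For every distribution and every symmetric choice of optimal solutions of (LP),*

$$\beta_n\le\bar D\left[15\sqrt{\frac{bhp}{n}}+29\,(b\vee h)\frac pn\right].$$

**THEOREM 3 (Lower bound for (LP)).** *There are absolute constants $c>0$ and $n_0$ with the following property. For all $b,h>0$, $p\ge5$ and $n\ge p\vee n_0$, there are a finite set $\mathcal X\subset[-1,1]^p$ and a distribution on $\mathcal X\times[0,\bar D]$ for which*

$$\beta_n\ge c\,\bar D\left[\sqrt{\frac{bhp}{n}}+(b\vee h)\frac pn\right].$$

*This holds for both (LP) and the unrestricted LP, and for every choice of optimal solutions, including randomized and asymmetric choices.*

Write $\omega=(b\vee h)/(b\wedge h)$. For $p\le n\le p\omega$, the rate $p/n$ in (1) is correct on average, and its coefficient can be reduced by a factor of order $\omega$. For larger $n$, the square-root term takes over. Once $n$ exceeds a constant multiple of $p\omega^3$, the first bound in (1) fails even on average.

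The factor $\sqrt p$ needs explanation. Suppose the features divide the periods into $p$ separate cells, and $b=h$. A new observation changes the order in its own cell with probability about $\sqrt{p/n}$. The next period falls in that cell with probability $1/p$, so $\beta_n$ is only about $1/\sqrt{np}$.

However, a fraction of about $\sqrt{p/n}$ of *all* cells have a tie between the orders $0$ and $\bar D$. Our construction links every cell weakly to one common bit, which resolves these ties. The bit is the parity of a vertex on a long path of optimal solutions. Using a parity of the sample to make an algorithm unstable is an idea found in Kearns and Ron (1999). Here the LP computes the parity itself, so a better tie-breaking rule cannot remove the effect.

### 3.3. Kernel Optimization

KO does not minimize a single empirical risk, so Theorem 1 does not apply to it.

**THEOREM 4 (Sharp stability of (KO)).** *There are positive constants $c_1,c_2,n_1$, depending only on $b/h$, such that the following hold for all $X_{\max},w>0$.*

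*(a) For every $n$, every $p$ and every distribution,*

$$\beta_n\le c_2(b+h)\bar D\,\min\Big\{1,\frac1{\sqrt{n\,r^{1/4}}}\Big\}.$$

*(b) If $p\ge n\ge n_1$, some distribution with $\|\mathbf x\|_2\le X_{\max}$ satisfies the reverse inequality, with $c_1$ in place of $c_2$.*

The worst case consists of a rare, high-demand feature vector at the center of many mutually orthogonal, low-demand ones. The central observations receive large weights. They can balance the others so closely that one ordinary observation changes the order for a constant fraction of future periods. For the upper bound, we show that no arrangement gives a small group of observations substantially more influence than this.

Halving the bandwidth raises $r$ to the fourth power. Thus KO remains stable on average at half the bandwidth that (1) calls for. At a fixed bandwidth, however, the worst-case decay is $1/\sqrt n$ rather than $1/n$.

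## 4. Conclusion

The two stability claims in (1) cannot be recovered by averaging. Theorems 2–4 give their best possible replacements, up to constants, in the stated ranges. The lower bounds are worst-case statements, and the distributions attaining them depend on $n$.

The uniform stability of the ridge-regularized algorithm in RV follows from Bousquet and Elisseeff (2002) and is unaffected. We have not determined the rate for KO when $p\ll n$. Nor have we proved a matching upper bound when the unrestricted LP is solved first and its orders are clipped afterwards, although Theorem 3 applies to that procedure too.

## Appendix A: Proofs of the Theorems in Sec. 3

### A.1. Proof of Theorem 1

Let $S=(z_1,\dots,z_n)$ and $F(q)=\sum_{i\le n}\ell(q,z_i)$. Write $M(\cdot)$ for the minimum total loss on a sample. Since $F(q_n)\le F(q_{n+1})$, trying both rules on the sample $(S,z)$ gives

$$M(S,z)\le F(q_{n+1})+\min\{\ell(q_n,z),\ell(q_{n+1},z)\}.$$

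We have $\mathbb EM(S,z)=(n+1)\hat R_{n+1}$, and symmetry gives $\mathbb EF(q_{n+1})=n\hat R_{n+1}$. The expected minimum on the right is therefore at least $\hat R_{n+1}$. The identity $|u-v|=u+v-2\min\{u,v\}$ yields

$$\beta_n\le R_n+R_{n+1}-2\hat R_{n+1}.$$

Finally, $F(q_n)\le F(q_{n+1})$ implies $\hat R_n\le\hat R_{n+1}$. $\square$

### A.2. Proof of Theorem 2

By rescaling, take $\bar D=1$. The reflection $(q,d)\mapsto(1-q,1-d)$ exchanges $b$ and $h$, so take $b\ge h$. We bound $\Gamma_n$ by splitting the excess loss into a linear part and a nonnegative part, as in Carmon et al. (2024). Write $P$ and $P_n$ for true and empirical averages, and $\ell_q(z)=C(q(\mathbf x);d)$.

Let $q^*$ minimize $P\ell_q$ over the compact convex set $\mathcal Q$. Every subgradient of this expectation is the expectation of a measurable selection of subgradients [Shapiro et al. (2009), Ch. 7]. Hence there is a selection $\psi(z)\in\partial_qC(q^*(\mathbf x);d)\subset[-b,h]$ such that

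$$g_q=\psi\,(q-q^*),\qquad f_q=\ell_q-\ell_{q^*}-g_q$$

satisfy $Pg_q\ge0$ and $f_q\ge0$ for all $q\in\mathcal Q$.

*The linear part.* Taking $q\equiv1$ gives $P[\psi^-(1-q^*)]\le P[\psi^+(1-q^*)]$. Since $g_q^-\le\psi^+q^*+\psi^-(1-q^*)$, we obtain $Pg_q^-\le P\psi^+\le h$. Therefore

$$Pg_q^2\le bP|g_q|\le b(Pg_q+2h).$$

The functions $g_q$ lie in a linear space of dimension at most $p$. Let $W$ be the supremum of $(P-P_n)g$ over its $L_2(P)$ unit ball. Expanding in an orthonormal basis gives $\mathbb EW^2\le p/n$. For all $q\in\mathcal Q$,

$$(P-P_n)g_q\le W\sqrt{b(Pg_q+2h)}\le\tfrac12Pg_q+Z,\qquad Z=\tfrac12bW^2+\sqrt{2bh}\,W.$$

At $q=q_n$, this implies

$$
0\ge P_n(\ell_{q_n}-\ell_{q^*})\ge\tfrac12Pg_{q_n}+P_nf_{q_n}-Z\ge-Z.
\tag{2}
$$

*The nonnegative part.* The function $\phi_q=f_q/(b+h)$ takes values in $[0,1]$ and is 1-Lipschitz in $q$ for the supremum norm on $\mathcal X$. The set $\mathcal Q$ lies in a ball of radius $1/2$ for this norm. For each $s\in(0,1)$, it therefore has an $s/4$-net with at most $(5/s)^p$ elements.

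Every event $E$ satisfies

$$\mathbb E\,e^{n(P(E)/2-P_n(E))}=e^{nP(E)/2}\big(1-(1-e^{-1})P(E)\big)^n\le1 .$$

By Jensen's inequality, the expected maximum of $P(E)-2P_n(E)$ over the events $E=\{\phi_{q'}>3s/4\}$, with $q'$ in the net, is at most $2p\ln(5/s)/n$. If $q'$ is the net point nearest to $q$, then

$$\{\phi_q>s\}\subset\{\phi_{q'}>3s/4\}\subset\{\phi_q>s/2\}.$$

Thus $\mathbb EP(\phi_{q_n}>s)\le2\,\mathbb EP_n(\phi_{q_n}>s/2)+2p\ln(5/s)/n$. Integrating over $s$ gives

$$
\mathbb EPf_{q_n}\le4\,\mathbb EP_nf_{q_n}+12bp/n.
\tag{3}
$$

By (2), $P\ell_{q^*}-\hat R_n\le\mathbb EZ$. By (2) and (3), $R_n-P\ell_{q^*}\le4\mathbb EZ+12bp/n$. Hence

$$\Gamma_n\le5\sqrt{2bhp/n}+14.5\,bp/n,$$

and Theorem 1 completes the proof. $\square$

### A.3. Proof of Theorem 3

Again take $\bar D=1$ and $b\ge h$. Throughout, $n$ exceeds an absolute constant, and $c$ denotes a positive absolute constant that may change from line to line.

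**The distribution.** Put

$$k=p-4,\qquad m=\lfloor\sqrt n/200\rfloor,\qquad\varepsilon=1/(8n),$$

and fix an irrational $\kappa\in[\sqrt n/2,\sqrt n]$. A small $\eta>0$ is chosen in Lemma 1.

Write the coefficients of a rule as $(\frac12+a,\,t,\,v_0,\,v_1,\,\theta_1,\dots,\theta_k)$, the first being the intercept. Subscripts of $v$ are read modulo 2. The table specifies each feature vector through the order that the rule assigns to it.

| Type | Order | Demand | Probability |
|---|---|---|---|
| wall $i\in\{-m,\dots,m\}$ | $\frac12+a+\varepsilon(v_i-2it)$ | $\frac12-\varepsilon i^2$ | $1/32$ per parity class, split evenly |
| weight $s\in\{0,1\}$ | $\frac12+a-\varepsilon v_s$ | $0$ | $1/32$ each |
| tick $\sigma=\pm1$ | $\frac12+a-\varepsilon\kappa\sigma t$ | $0$ | $1/32$ each |
| link $l\le k$ | $\frac12+a+\eta(2\theta_l-v_0+v_1)$ | $\frac12$ | $1/(32n)$ each |
| cell $(l,\sigma)$, $l\le k$, $\sigma=\pm1$ | $\frac12+a+\sigma\theta_l$ | $1$ | $\pi_\sigma$ each |
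| anchor | $\frac12+a$ | $\frac12$ | the remainder |

There are two designs:

- If $nh\ge8bk$, use *Design I*, with $\pi_+=\pi_-=h/(64bk)$.
- Otherwise use *Design II*, with $\pi_+=1/(32n)$ and $\pi_-=0$.

In both, the anchor has probability at least $3/4$. Let $\mathcal X$ be the set of listed feature vectors. We call walls, weights and ticks *clock observations*.

For a given sample, let $n_i$ count the copies of wall $i$. Let $A_s$ be the number of walls of parity $s$ minus the number of weights $s$, again with subscripts modulo 2. Let $Y$ be the sum of the signs of the ticks. Define

$$A=A_0+A_1,\qquad G=2\sum_i i\,n_i+\kappa Y,\qquad I_j=(2jA-2A_{j+1},\ 2jA+2A_{j+1}).$$

If $A_0,A_1>0$, the intervals $I_j$ and $I_{j+1}$ are adjacent, with common endpoint $e_j=2jA+2A_{j+1}$. Cell $l$ is *balanced* if $(l,+)$ and $(l,-)$ occur equally often, possibly never.

**LEMMA 1 (The LP computes a parity).** *For small enough $\eta$, the following holds. Suppose a sample of size $n$ or $n+1$ satisfies these conditions:*

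1. *It has more than $0.6n$ anchors. In Design I, it has fewer than $nh/(2b)$ cell and link observations in total.*
2. *$0<A_s<n_i$ for all $s$ and $i$.*
3. *$G\in I_j$ for some $|j|\le m-1$.*

*Then every optimal solution of either LP has $a=0$, and has $\theta_l=(-1)^j/2$ for every balanced cell whose link occurs in the sample.*

*Proof.* Consider the candidate

$$a=0,\qquad t=j,\qquad v_j=j^2,\qquad v_{j+1}=j^2-1,$$

for which $v_0-v_1=(-1)^j$. Set $\theta_l=(-1)^j/2$ in balanced cells, and $\theta_l=\sigma/2$ in a cell with majority sign $\sigma$. For small $\eta$, this rule belongs to $\mathcal Q$.

Call order minus demand the *residual*. An observation with residual $y$ has cost at least $\psi y$ for every $\psi\in[-b,h]$. We assign a multiplier $\psi$ to each observation so that equality holds at the candidate and $\sum\psi\,\mathbf x=0$. This proves that the candidate is optimal for both programs. It also shows that every optimal solution has residual zero wherever $-b<\psi<h$.

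*Links.* Assign $h$, $0$ or $-b$ according as the residual is positive, zero or negative. Let $\Psi_l$ be the total over the copies of link $l$, and let $\Psi=\sum_l\Psi_l$. Then $\sum_l|\Psi_l|\le b(n+1)$. Links of balanced cells have multiplier zero. In a cell with majority sign $\sigma$, we have $\sigma\Psi_l\ge0$.

*Cells.* All residuals are $0$ or $-1$. In a balanced cell, assign $-b$ to every observation. In an unbalanced cell, assign $-b$ to each of its $u$ minority observations. The majority observations have residual zero, and they share the total $-bu-2\eta\sigma\Psi_l$ equally. There are at least $u+1$ of them, so each share lies in $[-b,0]$ when $2\eta(n+1)\le1$. The coordinate of $\sum\psi\,\mathbf x$ belonging to each $\theta_l$ now vanishes.

*Clock.* Weights and ticks have positive residuals and receive $h$. Wall $i$ has residual $\varepsilon(i-j)^2$ if $i\equiv j$ modulo 2, and $\varepsilon[(i-j)^2-1]$ otherwise. This is zero for $i\in\{j-1,j,j+1\}$ and positive for all other $i$. Give each copy of wall $i$ the multiplier $h(1-\lambda_i/n_i)$, where $\lambda_i=0$ outside these three indices.

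Put $A_s'=A_s-(-1)^s\eta\Psi/(\varepsilon h)$. The coordinates belonging to $v_0,v_1,t$ vanish exactly when

$$\lambda_j=A_j',\qquad\lambda_{j-1}+\lambda_{j+1}=A_{j+1}',\qquad2\sum_i i\lambda_i=G.$$

These equations give $\lambda_{j\pm1}=A'_{j+1}/2\pm(G-2jA)/4$. At $\eta=0$, conditions 2 and 3 imply $0<\lambda_i<n_i$ for all three indices. There are finitely many possible count vectors, so one sufficiently small $\eta>0$ preserves these inequalities for all of them. The three walls then have multipliers in $(0,h)$.

*Anchors.* The multipliers assigned so far sum to at most $h(0.4n+1)$. They also sum to at least $-nh/2$. In Design I, this follows from condition 1. In Design II, the only negative multipliers belong to cells, and they total at least $-2\eta b(n+1)$, which suffices for small $\eta$. The anchors have residual zero and number more than $0.6n$. They can therefore cancel the sum with a common multiplier in $(-b,h)$, which makes the intercept coordinate vanish.

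In any optimal solution, the anchors now force $a=0$. The three walls then force the candidate values of $t,v_0,v_1$. Finally, the link of a balanced cell forces $2\theta_l=(-1)^j$. $\square$

**LEMMA 2 (One observation reverses the parity).** *Condition on the non-clock observations among the first $n$, and suppose the number of clock observations lies in $[n/8,n/4]$. With probability at least $c$, observation $n+1$ is a tick, and conditions 2 and 3 hold both before and after its arrival, with indices $j$ that differ by one.*

*Proof.* The clock observations fall independently into six equally likely groups: two classes of walls, two weights and two ticks. By the bivariate central limit theorem, $A_0,A_1\in[\sqrt n/2,\sqrt n]$ with probability at least $c$. Given the six totals, $\sum_i i\,n_i$ has mean zero and variance at most $nm^2$. So $|\sum_i i\,n_i|\le n$ with conditional probability at least $1/2$.

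Each $n_i$ has mean at least $n/[48(m+1)]\ge2\sqrt n$. By Chernoff's bound and a union bound, with probability $1-o(1)$ every $n_i$ exceeds $\sqrt n$ and there are at least $n/32$ ticks. All these events hold together with probability at least $c$, and they imply condition 2.

Fix such an outcome, leaving only the signs of the ticks random. By Stirling's formula, $\mathbb P(Y=y)\ge c/\sqrt n$ whenever $|y|\le5\sqrt n$ and $y$ has the parity of the number of ticks.

For $|j|\le m-2$, let

$$y_j=\Big\lfloor\big(e_j-2\textstyle\sum_i i\,n_i\big)/\kappa\Big\rfloor .$$

Since $|e_j|\le4m\sqrt n\le n/50$, we have $|y_j|+1\le5\sqrt n$. Consecutive endpoints are at least $2\sqrt n\ge2\kappa$ apart, so the pairs $\{y_j,y_j+1\}$ are disjoint.

Discard the index with $y_j=0$, if there is one. At least $2m-4$ indices remain. For each of them, $Y=y_j$ gives $G\in I_j$, because $\kappa$ is irrational, and $Y=y_j+1$ gives $G\in I_{j+1}$. One of these two values has probability at least $c/\sqrt n$, and a tick of the appropriate sign moves $Y$ to the other. The total probability is at least $(2m-4)c/(32\sqrt n)$, which is bounded away from zero. $\square$

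**Completing the proof.** Fix a cell $l$, and let $N_l$ count its cell observations among the first $n$. Put $\nu=n\pi_+$ in Design I and $\nu=0$ in Design II. Let $E_l$ be the event that link $l$ occurs exactly once, the cell is balanced, and $N_l\le8\nu$. We claim that

$$
\mathbb P(E_l)\ge c\,(1+16\nu)^{-1/2}.
\tag{4}
$$

In Design II, the probability is $\frac1{32}(1-\frac1{16n})^{n-1}\ge\frac1{35}$.

In Design I, the link occurs exactly once with probability at least $1/34$. Given this, $N_l$ is binomial with mean at most $2\nu$ and success probability below $1/2$. It is even with probability at least $1/2$, and it exceeds $8\nu$ with probability at most $1/4$. Given an even value of $N_l$, the cell is balanced with probability at least $(1+2N_l)^{-1/2}$. This proves (4).

Now condition on the cell and link observations of $l$, on the event $E_l$. There are at most $n/8+1$ of them. The other observations are iid, with anchor probability at least $3/4$ and clock probability in $[3/16,1/5]$. With probability $1-o(1)$, there are more than $0.6n$ anchors and between $n/8$ and $n/4$ clock observations.

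In Design I, the observations of $l$ number at most $8\nu+1\le nh/(4b)$. The other cell and link observations have expected count at most

$$\frac{16n}{15}\Big(\frac h{32b}+\frac h{256b}\Big)\le\frac{nh}{24b}.$$

By Markov's inequality, they number fewer than $nh/(4b)$ with probability at least $5/6$.

In both designs, condition 1 and the hypothesis of Lemma 2 thus hold with conditional probability at least $1/2$. Adding a tick preserves condition 1. By the two lemmas, with probability at least $c(1+16\nu)^{-1/2}$, observation $n+1$ reverses the sign of $\theta_l$ while leaving $a=0$. Every order in cell $l$ then moves between $0$ and $1$, and its cost changes by $b$. Summing over the cells gives

$$\beta_n\ge\frac{c\,b\,k(\pi_++\pi_-)}{\sqrt{1+16\nu}}.$$

In Design I, $1+16\nu\le nh/(bk)$, so $\beta_n\ge c\sqrt{bhk/n}$; here $\sqrt{bhk/n}\ge bk/n$. In Design II, $\beta_n\ge c\,bk/n$; here $\sqrt{bhk/n}\le\sqrt8\,bk/n$. Since $k\ge p/5$, the theorem follows. $\square$

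### A.4. Proof of Theorem 4

Rescale the features so that $w=1$, and let $R$ denote the rescaled $X_{\max}$. Put $\Lambda=e^{R^2/2}=r^{-1/4}$. The next lemma plays the role that the cone lemma of Stone (1977) plays for nearest neighbors, with a bound that does not depend on the dimension.

**LEMMA 3 (Influence of a marked set).** *Take at least two points, repetitions allowed, in the ball of radius $R$ about the origin, and mark $H$ of them. Write $K_{ij}=K(\mathbf x_i,\mathbf x_j)$, and let $\omega\ge1$. Let $U$ be the set of unmarked indices $i$ with*

$$\sum_{l\ne i,\ l\text{ unmarked}}K_{il}\le\omega\sum_{j\text{ marked}}K_{ij}.$$

*Then $|U|\le C_0\,\omega\Lambda H$, where $C_0$ is an absolute constant.*

*Proof.* If $H=0$, then $U$ is empty, so suppose $H\ge1$. Put $M=2+8R^2$. For any probability weights $\mu_i\le1/M$ and vectors with $\|\mathbf y_i\|\le2R$, the inequality $e^u\ge1+u$ gives

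$$
\sum_{i\ne l}\mu_i\mu_l\,e^{\langle\mathbf y_i,\mathbf y_l\rangle}
\ge1+\Big\|\sum_i\mu_i\mathbf y_i\Big\|^2-\sum_i\mu_i^2(1+\|\mathbf y_i\|^2)\ge\frac12 .
\tag{5}
$$

We first prune $U$ so that (5) applies. Start with $V=U$, and write $T_j=\sum_{i\in V}K_{ij}$ for marked $j$. As long as some $i\in V$ and marked $j$ have $K_{ij}>T_j/M$, remove $i$ and charge the removal to $j$.

At the first charge to $j$, we have $T_j<M$. Each charge multiplies $T_j$ by at most $1-1/M$, and $T_j\ge e^{-2R^2}$ while $V$ is nonempty. Each $j$ is therefore charged at most $1+M(\ln M+2R^2)$ times. This is at most an absolute constant times $\Lambda$.

Suppose the final set $V$ is nonempty. Then $K_{ij}\le T_j/M$ for all $i\in V$ and marked $j$, and in particular $|V|\ge M$. Let $O=\sum_{i\ne l\in V}K_{il}$. We have the identity

$$K_{il}=K_{ij}K_{lj}\,e^{\langle\mathbf x_i-\mathbf x_j,\ \mathbf x_l-\mathbf x_j\rangle}.$$

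Applying (5) with $\mu_i=K_{ij}/T_j$ gives $O\ge T_j^2/2$. Summing the inequality that defines $U$ over $i\in V$ then gives

$$O\le\omega\sum_jT_j\le\omega H\sqrt{2O},$$

so $O\le2\omega^2H^2$.

On the other hand, $K_{il}\ge e^{-R^2}e^{\langle\mathbf x_i,\mathbf x_l\rangle}$. Applying (5) with uniform weights gives $O\ge|V|^2e^{-R^2}/2$. Hence $|V|\le2\omega\Lambda H$. Adding back the removed indices proves the lemma. $\square$

**Proof of (a).** Fix $u\in(0,\bar D)$. Call an observation *high* if its demand exceeds $u$, and *low* otherwise. Let $\pi$ be the probability of a high observation. For the independent test point $\mathbf x$, the right derivative of the objective in (KO) shows that

$$J_n:=\mathbf 1\{q_n(\mathbf x)>u\}=\mathbf 1\Big\{b\sum_{i\le n\text{ high}}K(\mathbf x,\mathbf x_i)>h\sum_{i\le n\text{ low}}K(\mathbf x,\mathbf x_i)\Big\}.$$

If $\pi\in\{0,1\}$, then $J_n=J_{n+1}$. Suppose $0<\pi\le1/2$, and let $\xi_i=\mathbf 1\{i\text{ high}\}-\pi$. A high observation can only raise $J$, and a low one can only lower it. Thus

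$$\xi_{n+1}(J_{n+1}-J_n)\ge\pi|J_{n+1}-J_n|.$$

Since $\mathbb E\,\xi_{n+1}J_n=0$, symmetry and the Cauchy–Schwarz inequality give

$$
\pi\,\mathbb P(J_{n+1}\ne J_n)\le\mathbb E\Big[\frac{J_{n+1}}{n+1}\sum_{i\le n+1}\xi_i\Big]\le\sqrt{\frac{\pi\,\mathbb P(J_{n+1}=1)}{n+1}} .
\tag{6}
$$

Apply Lemma 3 to the $n+1$ training points together with the test point, marking the high ones and taking $\omega=(b\vee h)/(b\wedge h)$. If $J_{n+1}=1$, the test point is either marked or in $U$. Exchangeability gives $\mathbb P(J_{n+1}=1)\le(1+C_0\omega\Lambda)\pi$. By (6),

$$\mathbb P(J_{n+1}\ne J_n)\le\sqrt{(1+C_0\omega\Lambda)/(n+1)}.$$

For $\pi>1/2$, the same bound follows by marking the low points and using $1-J$. Integrating over $u$ bounds $\mathbb E|q_{n+1}(\mathbf x)-q_n(\mathbf x)|$. The cost is $(b\vee h)$-Lipschitz in the order, and all orders lie in $[0,\bar D]$, so (a) follows.

**Proof of (b).** Let $\gamma=h/(b+h)$. Constants may now depend on $b/h$.

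Suppose first that $\Lambda\ge2(b+h)/b$. Set

$$H=\Big\lceil\frac{hn}{b\Lambda}\Big\rceil,\qquad\Lambda'=\frac{h(n-H+\frac12)}{bH}.$$

For $n\ge2/\gamma$, we have $1\le H\le\gamma n$, and hence $1\le\Lambda'\le\Lambda$. Choose $\rho\in[0,R]$ with $e^{\rho^2/2}=\Lambda'$. With probability $H/n$, an observation is the *central* point $(\mathbf 0,\bar D)$. Otherwise it is $(\rho\,\mathbf e_L,0)$, where $\mathbf e_L$ is a uniformly chosen coordinate vector of $\mathbb R^p$.

Consider the following event:

- exactly $H$ of the first $n$ observations are central;
- neither observation $n+1$ nor the test point is central;
- the coordinate of the test point does not occur in the training data.

By Stirling's formula and $p\ge n$, its probability is at least

$$cH^{-1/2}(1-\gamma)^2(1-1/p)^{n+1}\ge c'H^{-1/2}.$$

On this event, a central observation has $\Lambda'$ times the kernel weight of any other, and

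$$h(n-H)<b\Lambda'H<h(n+1-H).$$

The order at the test point therefore falls from $\bar D$ to $0$, which changes its cost by $h\bar D$. Since $H\le1+hn/(b\Lambda)$, we obtain $\beta_n\ge c_1(b+h)\bar D\min\{1,\sqrt{\Lambda/n}\}$.

If instead $\Lambda<2(b+h)/b$, a lower bound of order $1/\sqrt n$ suffices. Take all features equal. Let the demand be $\bar D$ with probability $\gamma$, and $0$ otherwise. The order is $\bar D$ exactly when the fraction of positive demands exceeds $\gamma$, and it is $0$ otherwise. Put $H=\lfloor\gamma n\rfloor+1$.

If $H>\gamma(n+1)$, adding a positive demand to a sample with $H-1$ positive demands changes the order. Otherwise, adding a zero demand to a sample with $H$ positive demands changes it. By Stirling's formula, the relevant event has probability at least $c/\sqrt n$. On that event, the cost changes by at least $(b\wedge h)\bar D$. $\square$
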